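# How Many Subsets Are Enough? Optimal Partitions for Human–AI Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alur et al. (2024) combine experts with algorithms by collapsing the input space into a few subsets and choosing one action for each. We determine how many subsets this requires. Suppose each case has one of $D+1$ underlying states. We prove that every population has a *single* partition into $K$ subsets that loses at most $CK^{-2/D}$ in *every* bounded decision problem, under every prior. The constant $C$ is absolute. In the worst case the rate cannot be improved, even if the decision problem is known in advance. This is the optimal rate for compressing a statistical experiment with finitely many states, measured by Le Cam's deficiency. The partition can be computed in polynomial time by merging the subsets of a multicalibrated partition, and it can be quadratically smaller than every multicalibrated partition of comparable accuracy. In emergency room triage, $\Theta(\varepsilon^{-3/2})$ subsets are necessary and sufficient to recover the whole frontier of sensitivity, specificity and automation to within $\varepsilon$. If the physician reports a probability or free text, matching the feasible policies takes $\exp(\tilde\Theta(\varepsilon^{-1/2}))$ subsets.

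## 1 Introduction

Risk categories are drawn up before anyone knows how they will be used. One hospital fears missed diagnoses, another lacks beds, and a third can spare a specialist for only a few patients. Each would like the boundaries between categories to follow its own decision boundary, yet all must share the same categories. One would expect a shared classification to be much larger than one designed for a single user.

This tension is central to the framework of Alur et al. (2024). They sort patients into subsets that no feasible algorithm can usefully split. Expert input is then used subset by subset, and a policymaker chooses among the resulting policies according to preferences that the designer does not model. The method is attractive because the subsets are few, but its guarantees concern squared error and do not bound their number. We therefore ask:

> *How many subsets does it take to serve every decision maker at once?*

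### 1.1 Case study: emergency room triage

Alur et al. divide patients with gastrointestinal bleeding into seven subsets. In each subset a policy admits everyone, discharges everyone, or defers to the physician. They compare the $3^7$ policies by true positive rate, false positive rate and fraction automated. We would like such a list to match every competing policy to within $\varepsilon$ on all three criteria. There are three natural ways to try.

**Subsets based on the outcome alone.** Let the record $X$ and the outcome $Y$ be independent fair bits. Suppose the physician is always right when $X=1$ and guesses when $X=0$. No algorithm can predict $Y$, so the whole population is one indistinguishable subset. Deferring exactly when $X=1$ gives error rates that sum to $1/2$. A policy that ignores $X$ and defers equally often has error rates that sum to $3/4$. The partition must therefore reflect the joint behavior of outcome and physician, which has three degrees of freedom.

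**Subsets on which this behavior is nearly constant.** A grid of side $\varepsilon$ works, but it has order $\varepsilon^{-3}$ cells. A coarser grid can fail. If all patients lie on two parallel planes inside one layer of cubes of side $h$, a decision maker who is indifferent midway between the planes loses order $h$.

**Subsets designed for one decision.** For any one decision problem, classical convex geometry gives $O(\varepsilon^{-3/2})$ subsets. They are shaped to fit that problem, and different problems demand different shapes.

We show that $O(\varepsilon^{-3/2})$ subsets can meet all of these demands simultaneously, for every population.

### 1.2 Contributions

Our main result, Theorem 4.1, determines the worst-case loss of the best $K$-subset partition up to absolute constants, for every $K$ and every number of states. It makes no smoothness assumption and does not restrict the number of actions. Theorem 4.3 obtains such a partition from data by merging indistinguishable subsets. Proposition 4.4 shows that the merged subsets cannot in general remain indistinguishable.

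Section 5 settles the triage question. The worst-case number of subsets depends on what the physician reports.

| Physician's feedback | Benchmark | Subsets |
|---|---|---|
| Admit or discharge | All policies | $\Theta(\varepsilon^{-3/2})$ |
| A $k$-point scale | All policies | $\Theta_k(\varepsilon^{-(k-1/2)})$ |
| A probability, or free text | Feasible policies | $\exp(\tilde\Theta(\varepsilon^{-1/2}))$ |

## 2 Related work

**Expertise and deferral.** We build on Alur et al. (2024) and Alur, Raghavan and Shah (2024). Learning to defer (Madras et al., 2018; Mozannar and Sontag, 2020) usually fixes the objective before training. Shah et al. (2026) distinguish residual expertise from value in decisions. Bedaywi et al. (2026) use regularity-based coarsening to compute communication protocols. Our concern is the smallest summary that can be fixed before the objective is known.

**Multicalibration and omniprediction.** Multicalibration (Hébert-Johnson et al., 2018) yields predictors that serve many losses (Gopalan et al., 2022). With $D+1$ labels, the usual discretization has order $\varepsilon^{-D}$ values. For binary outcomes, Hu and Wu (2024) show that online decision loss can be smaller than calibration error. Our results show that $\Theta(\varepsilon^{-D/2})$ is the number of values an omnipredictor needs in the worst case, for fixed $D$.

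**Quantization and comparison of experiments.** Our criterion is due to Blackwell (1953) and Le Cam (1964). The exponent $2/D$ is known when *one* objective is fixed. It appears in polytope approximation (Dudley, 1974) and in nonlinear pricing (Bergemann et al., 2021). The closest result is that of Kartowsky and Tal (2019), who compress a channel to $K$ outputs while losing $O(K^{-2/D})$ mutual information under a given prior. We know of no earlier result that attains this exponent for all populations and all decision problems simultaneously when $D\ge3$.

**Techniques.** Building a partition one subset at a time, against a weighted family of tests, comes from range searching (Chazelle and Welzl, 1989; Matoušek, 1992). There the tests have bounded VC dimension. Ours are all convex functions with bounded slopes, so we choose subsets at random and use chaining. Lemmas A.2 and A.4 are versions of theorems of Dudley (1974) and Bronshtein (1976), which we reprove to control the dependence on $D$. The cases $D\le2$ use adaptive approximation in the style of Birman and Solomyak (1967).

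## 3 Methodology and preliminaries

**Notation.** A case has a record $X\in\mathcal X$ and a state $\Theta\in\{0,\dots,D\}$. Let $q=D+1$, and let $P_\theta$ be the law of $X$ in state $\theta$. We call $(P_\theta)$ a *population*.

A *decision problem* consists of a prior $w$, a set of actions and a utility $u(a,\theta)\in[0,1]$. A policy $\pi$ has value $\sum_\theta w_\theta\,\mathbb E_{P_\theta}u(\pi(X),\theta)$. A policy is *cellwise* for a partition $\mathcal S$ if it depends only on the subset containing $X$. Let $\mathrm{Val}(X)$ and $\mathrm{Val}(\mathcal S)$ be the suprema of the value over all policies and over cellwise policies.

**Definition 3.1 (Deficiency).** The deficiency of $\mathcal S$ is
$$\operatorname{def}(\mathcal S)=\sup_{w,u}\big[\mathrm{Val}(X)-\mathrm{Val}(\mathcal S)\big].$$

**Incorporating an expert.** Suppose an expert's feedback $H$ is independent of $X$ given $\Theta$. A plan for whether to consult and how to respond to $H$ is then an action in another decision problem. So one bound on the deficiency covers all such experts, whatever form their feedback takes. If $H$ depends on the record in other ways, we include it in the state, as in Section 5.

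**Feasibility and indistinguishability.** Let $\mathcal F$ be a class of binary functions on $\mathcal X$. A policy is *$(\mathcal F,L)$-feasible* if it is constant on each of at most $L$ regions that partition $\mathcal X$ and have indicators in $\mathcal F$. Trees of depth three have $L=8$. We apply the definition of Alur et al. to each state, and call a partition *$\alpha$-multicalibrated* if
$$|\operatorname{Cov}(f(X),\mathbf 1\{\Theta=\theta\}\mid X\in S)|\le\alpha$$
for every subset $S$, every $f\in\mathcal F$ and every $\theta$.

**Decisions as convex functions.** Let $\mu=q^{-1}\sum_\theta P_\theta$, and define
$$Z=\Big\{z\in\mathbb R^q:\sum_\theta z_\theta=0\Big\},\qquad \Gamma=\{z\in Z:\|z\|_1\le2\sqrt q\}.$$
The space $Z$ has dimension $D$. The *type* of a record is the vector $z(x)\in\Gamma$ given by $\frac{dP_\theta}{d\mu}(x)=1+\sqrt q\,z_\theta(x)$. A decision problem defines the convex function
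$$V(z)=\sup_a\sum_\theta w_\theta\,u(a,\theta)\,(1+\sqrt q\,z_\theta).$$
Its slopes, projected onto $Z$, lie in $\Gamma$. After subtracting a constant, it therefore belongs to
$$\mathcal V=\{V:Z\to\mathbb R\ \text{convex}:\ V(0)=0,\ \text{all subgradients of }V\text{ lie in }\Gamma\}.$$
The class $\mathcal V$ is convex, and its members satisfy $|V|\le4q$ on $\Gamma$. Define the *Jensen gap*
$$G_S(V)=\mathbb E_\mu[V(z(X))\mid S]-V\big(\mathbb E_\mu[z(X)\mid S]\big).$$
It is linear in $V$, nonnegative on $\mathcal V$, and at most $2\sup_\Gamma|V|$ in absolute value. Optimizing the action for each record, and then for each subset, gives
$$\operatorname{def}(\mathcal S)\le\sup_{V\in\mathcal V}\sum_{S\in\mathcal S}\mu(S)\,G_S(V).\tag{1}$$

**Constructing the partition.** Pooling records whose types lie in the same tiny cube loses arbitrarily little. Losses add under successive merges, so we may assume that $\mathcal X$ is finite and that all masses are positive. For $D\ge3$ we use the following procedure, with $A=2000$.

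**Algorithm 1: A partition for all decision problems**

1. Set $\tau=1/K$. Make each record of $\mu$-mass at least $\tau$ its own subset. Let $R$ contain the remaining records.
2. While $\mu(R)\ge A^D\tau$:
   - Find a distribution $\nu$ over sets $S\subseteq R$ with $\tau\le\mu(S)<2\tau$ such that
   $$\mathbb E_{S\sim\nu}\,G_S(V)\le A^2\big(\tau/\mu(R)\big)^{2/D}\quad\text{for all }V\in\mathcal V.\tag{2}$$
   - Draw $S\sim\nu$, add it to the partition, and remove it from $R$.
3. If $R$ is nonempty, add it as the last subset.

Each draw is good for every decision maker in expectation. The main task is to show that the finished partition is good for a decision maker who chooses a problem after seeing it.

## 4 Technical results

Theorem 4.1 is proved in Appendix A. The other results of this section are proved in Appendix B.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following hold for all $D,K\ge1$.*

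1. *Every population has a partition $\mathcal S$ into at most $K$ subsets with*
$$\operatorname{def}(\mathcal S)\le C\,K^{-2/D}.$$
*For finite $\mathcal X$, a randomized polynomial-time algorithm attains this bound in expectation.*
2. *There are a population and a single decision problem in which every partition into at most $K$ subsets loses at least $c\,K^{-2/D}$.*

Thus $\frac D2\log_2(1/\varepsilon)+O(D)$ bits of the record suffice for every purpose. In the worst case over populations, knowing the purpose in advance reduces the loss by only a constant factor.

**Constraints and multiple objectives.** The guarantee extends to decision makers who do not maximize an expected utility. The next statement is Le Cam's randomization criterion applied to our partition.

**Corollary 4.2.** *Let $\mathcal S$ be as in Theorem 4.1, and let $\pi$ be any policy with finitely many actions. There is a randomized cellwise policy whose action distribution, in every state, is within total variation distance $CK^{-2/D}$ of that of $\pi$.*

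For finite $\mathcal X$ we may take $\pi(x)=x$. From the subset alone, one can then generate a synthetic record with almost the right distribution in every state.

**Learning the partition.** The true types may be impossible to learn. To compete with feasible policies, it is enough to start from a multicalibrated partition. In the next theorem, values are computed under the actual distribution of $(X,\Theta)$.

**Theorem 4.3.** *Let $\mathcal S_0$ be a finite $\alpha$-multicalibrated partition. Given $n$ independent samples of $(X,\Theta)$, one can merge its subsets in polynomial time into a partition $\mathcal S$ with at most $K$ subsets such that*
$$\mathbb E\,\sup_{u,\pi}\Big[\mathbb E\,u(\pi(X),\Theta)-\mathrm{Val}(\mathcal S)\Big]\le CK^{-2/D}+Lq\alpha+\sqrt{q|\mathcal S_0|/n},$$
*where $\pi$ ranges over $(\mathcal F,L)$-feasible policies.*

*The bound also holds uniformly over experts $H$ that are independent of $X$ given $\Theta$. In that case the cellwise policy may use $H$, and the benchmark is any $\pi(X,H)$ for which each $\pi(\cdot,h)$ is feasible.*

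The benchmark may run a different algorithm for every possible remark by the expert, while $\mathcal S$ is built without expert data.

**Indistinguishability needs more subsets.** The final partition cannot in general be multicalibrated at the same accuracy.

**Proposition 4.4.** *For every $D$ there is a distribution of $(X,\Theta)$, with $X\in[0,1]^D$, for which every partition that is $\alpha$-multicalibrated for coordinate thresholds has at least $\frac12(8D^2\alpha)^{-D}$ subsets.*

For fixed $D$, indistinguishability thus costs $\varepsilon^{-D}$ subsets where decisions need $\varepsilon^{-D/2}$. Patients in one subset may differ noticeably, provided that no decision maker would gain much by separating them.

## 5 The triage frontier

Let $Y\in\{0,1\}$ be the outcome. The physician's feedback $H$ may now depend on $(X,Y)$ arbitrarily. An action admits the patient, discharges the patient, or consults the physician and applies a rule that maps $H$ to admission or discharge. A policy has three costs: its false negative rate, false positive rate and consultation rate.

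A partition *$\varepsilon$-recovers* a class of policies if each of them is matched by a randomized cellwise policy whose three costs are each at most $\varepsilon$ larger. Throughout, $0<\varepsilon\le1/8$.

### 5.1 Feedback on a finite scale

**Theorem 5.1.** *Suppose $H$ takes $k\ge2$ values. Every distribution of $(X,Y,H)$ has a partition with at most $(C'/\varepsilon)^{k-1/2}$ subsets that $\varepsilon$-recovers all policies, where $C'$ is absolute. For some distribution, $\Omega_k(\varepsilon^{-(k-1/2)})$ subsets are needed even to recover the policies that choose between two actions using a halfspace.*

For $k=2$, both bounds hold with exactly the three actions of Alur et al. This gives the rate $\Theta(\varepsilon^{-3/2})$. The proof is in Appendix C.

### 5.2 Probabilities and free text

With unrestricted feedback, the state $(Y,H)$ is no longer finite. The feasible policies can still be recovered with a number of subsets that does not depend on $\mathcal F$ or on the feedback space.

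**Theorem 5.2.** *For arbitrary feedback and any $\mathcal F$, every distribution has a partition with*
$$\exp\big(O(\varepsilon^{-1/2}\log(L/\varepsilon))\big)$$
*subsets that $\varepsilon$-recovers the $(\mathcal F,L)$-feasible policies. In the worst case $\exp(\Omega(\varepsilon^{-1/2}))$ subsets are needed, even if the physician reports a calibrated probability and each feasible policy reads one binary feature.*

The proof is in Appendix D. The growth occurs because different features can matter at different levels of the physician's confidence.

## 6 Discussion

Alur et al. note that multicalibrated partitions are not unique, and they leave open how to choose one. Our results suggest a procedure when the goal is decision making. First multicalibrate for every state that the decisions depend on, including the physician's recommendation. Then merge subsets using Theorem 4.3. The first step secures competitiveness with feasible algorithms, and the second attains the optimal worst-case size.

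Several limitations remain. Our constants are large, so the theorems do not say whether seven subsets suffice for a particular dataset. The subsets need not be convex or easy to describe. Merging does not reduce the cost of learning the initial partition, and Theorem 5.2 leaves a logarithmic gap in the exponent. Finally, we do not know whether, for each individual population, serving all decision problems is about as cheap as serving the hardest one.

## A Proof of Theorem 4.1

Write $\rho=K^{-2/D}$, and let $|\cdot|$ be the Euclidean norm. All constants in this appendix are absolute. We use the inequality $q\le2^D$ freely.

### A.1 Choosing one subset

**Lemma A.1.** *For $0<\delta\le1$, every $\delta$-separated subset of $2\Gamma$ has at most $(A/\delta)^D$ points.*

*Proof.* Take a maximal $1$-separated subset of $2\Gamma$. The cubes in $\mathbb R^q$ of side $q^{-1/2}$ centered at its points have disjoint interiors. They lie in the $\ell_1$ ball of radius $4.5\sqrt q$, whose volume is $(9\sqrt q)^q/q!$. So there are at most $(9q)^q/q!\le25^q\le625^D$ such points. The unit balls of $Z$ around them cover $2\Gamma$. By comparing volumes, each contains at most $(3/\delta)^D$ points of a $\delta$-separated set. ∎

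**Lemma A.2.** *Let $V\in\mathcal V$ and $0<\delta\le1$, and fix a subgradient $g(z)$ at each point. Every subset of $\Gamma$ splits into at most $(A/\delta)^D$ groups, each containing a center $z_0$ such that*
$$0\le V(z)-V(z_0)-\langle g(z_0),z-z_0\rangle\le\delta^2/4\tag{3}$$
*for all $z$ in the group. Any set $S$ of records whose types lie in one group has $G_S(V)\le\delta^2/4$.*

*Proof.* The points $z+g(z)$ lie in $2\Gamma$. Take a maximal $\delta$-separated subset of them, and assign each point to a nearest member. By convexity, the middle expression in (3) is nonnegative and at most
$$\langle g(z)-g(z_0),\,z-z_0\rangle\le\tfrac14\big|z+g(z)-z_0-g(z_0)\big|^2\le\delta^2/4.$$
Subtracting the tangent at $z_0$ does not change $G_S$. It leaves a function that is nonnegative everywhere and at most $\delta^2/4$ on the group. ∎

**Lemma A.3.** *The distribution $\nu$ in Algorithm 1 exists and can be found in polynomial time.*

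*Proof.* Let $s=\mu(R)/\tau\ge A^D$ and $\delta=As^{-1/D}\le1$. The right side of (2) is $\delta^2$.

Fix $V\in\mathcal V$. Lemma A.2 splits $R$ into at most $s$ groups, so one group has mass at least $\tau$. Every record in $R$ has mass below $\tau$. The group therefore contains a set $S$ with $\tau\le\mu(S)<2\tau$, and this set has $G_S(V)\le\delta^2/4$.

Consider the vectors $(G_S(V))_S$, indexed by the finitely many sets of admissible mass. As $V$ varies they form a convex set. We have shown that it misses the open orthant in which every coordinate exceeds $\delta^2/4$. A separating hyperplane has a nonnegative normal. Normalizing it gives $\nu$ with $\mathbb E_\nu G_S(V)\le\delta^2/4$ for all $V$.

For the running time, let $z_i$ be the type of record $i\in R$. Let an adversary choose $(v_i,g_i)_{i\in R}$ from the polytope
$$g_i\in\Gamma,\qquad|v_i|\le4q,\qquad v_j\ge v_i+\langle g_i,z_j-z_i\rangle\quad\text{for all }i,j.$$
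A response is an admissible set $S$ and a center $i$. Its payoff is the $\mu$-average over $j\in S$ of $v_j-v_i-\langle g_i,z_j-z_i\rangle$. This payoff is linear in the adversary's choice. It bounds $G_S(V)$ from above when the choice consists of values and subgradients of $V$.

The grouping in Lemma A.2 uses only the displayed constraints, so it efficiently finds a response with payoff at most $\delta^2/4$. Let the adversary run projected gradient ascent against these responses. Its average regret after $T$ rounds is $O(\text{diameter}\times\text{gradient bound}/\sqrt T)$ (Zinkevich, 2003). This is at most $\delta^2/4$ after $\mathrm{poly}(|R|,q,1/\delta)$ rounds. The uniform distribution over the responses then satisfies (2). Finally, $1/\delta\le s\le|R|$. ∎

### A.2 Covering the decision problems

**Lemma A.4.** *There are a constant $A'$ and nested partitions of $\mathcal V$, indexed by $j\ge0$, with the following properties. Level $j$ has at most $e^{N_j}$ classes, where $N_j=(A'2^j)^D$. Two functions in one level-$j$ class differ by at most $4^{1-j}$ on $\Gamma$.*

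*Proof.* Define the Moreau envelope
$$\widetilde V(y)=\min_{z\in Z}\big\{V(z)+\tfrac12|z-y|^2\big\}.$$
It is convex and differentiable. Its gradient is $1$-Lipschitz and is a subgradient of $V$ at the minimizer (Moreau, 1965). Hence $\nabla\widetilde V\in\Gamma$. Since $V$ is $2\sqrt q$-Lipschitz, $|\widetilde V|\le10q$ on $2\Gamma$. For $z\in\Gamma$,
$$V(z)=\max_{y\in2\Gamma}\big\{\widetilde V(y)-\tfrac12|z-y|^2\big\},$$
with the maximum attained at $y=z+g(z)$. It therefore suffices to make the envelopes in a class close on $2\Gamma$.

Let $\delta_j=2^{-j}$, and fix a maximal $\delta_j$-separated set $T_j\subseteq2\Gamma$. The *level-$j$ code* of $V$ records two things at each $y\in T_j$:

- the value $\widetilde V(y)$, rounded down to a multiple of $\delta_j^2$;
- a point of $T_j$ nearest to $\nabla\widetilde V(y)$.

A level-$j$ class consists of the functions with given codes at levels $0,\dots,j$.

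Suppose two functions share a level-$j$ code. On $T_j$, their envelopes differ by at most $\delta_j^2$ and their gradients by at most $2\delta_j$. Every point of $2\Gamma$ is within $\delta_j$ of $T_j$, and the corresponding first-order Taylor remainders lie in $[0,\delta_j^2/2]$. So throughout $2\Gamma$ the envelopes differ by at most $4\delta_j^2$, and their gradients by at most $4\delta_j$. This proves the closeness claim.

These bounds also limit the next code. Within one level-$j$ class, each point of $T_{j+1}$ has at most $34$ possible rounded values. Its rounded gradient lies in a ball of radius $9\delta_{j+1}$, which leaves at most $19^D$ possibilities. At level $0$ there are at most $(20q+1)A^D$ possibilities per point. By Lemma A.1, the logarithm of the number of level-$j$ classes is at most
$$O(D)\sum_{l\le j}(A2^l)^D\le(A'2^j)^D$$
for a suitable $A'$. ∎

### A.3 The upper bound for $D\ge3$

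Let $B=\max\{(2A)^3,2A'\}$. If $K<B^D$, the trivial partition has deficiency at most $1\le B^2\rho$. Assume $K\ge B^D$ and run Algorithm 1.

Every subset from steps 1 and 2 has mass at least $1/K$. If step 3 adds a subset, the others have total mass below $1$. In either case there are at most $K$ subsets. Single records contribute nothing to (1). The subset from step 3 contributes at most $8qA^D/K\le8\rho$, because $qA^D\le K^{1/3}\le K^{1-2/D}$.

It remains to control the random subsets $S_1,S_2,\dots$ from step 2. Put
$$\xi_t(V)=\mu(S_t)\,G_{S_t}(V),\qquad M(V)=\sum_t\big(\xi_t(V)-\mathbb E_{t-1}\xi_t(V)\big).$$
Here $\mathbb E_{t-1}$ conditions on the earlier draws, and $\xi_t=0$ after the loop ends. Both quantities are linear in $V$.

**The expected loss.** The ratio $\mu(R)/\tau$ lies in $[1,K]$ and falls by at least $1$ per draw. By (2), on every run and for every $V\in\mathcal V$,
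$$\sum_t\mathbb E_{t-1}\xi_t(V)\le2\tau A^2\sum_{s=1}^Ks^{-2/D}\le6A^2\rho=:\kappa.\tag{4}$$

**The chain.** Let $J\ge0$ be the largest integer with $qN_J\le K$. By maximality, $4^{-J}\le16A'^2\rho$. Choose a representative from each class of Lemma A.4. Let $V_j$ represent the level-$j$ class of $V$, and set $V_{-1}=0$ and $W_j=V_j-V_{j-1}$. As $V$ varies, $W_j$ takes at most $e^{N_j}$ values, and $|W_j|\le16q\,4^{-j}$ on $\Gamma$. Since $|V-V_J|\le4^{1-J}$ on $\Gamma$, (4) gives
$$\sum_t\xi_t(V)\le8\cdot4^{-J}+\kappa+\sum_{j=0}^JM(W_j).\tag{5}$$

**The variance of one link.** We bound $\xi_t(W_j)$ in two ways:
$$|\xi_t(W_j)|\le b_j:=64q\tau4^{-j},\qquad|\xi_t(W_j)|\le\xi_t(V_j)+\xi_t(V_{j-1}).$$
The first holds because $W_j$ is small. The second holds because $V_j$ and $V_{j-1}$ are convex, so their Jensen gaps are nonnegative. Multiplying the two bounds and using (4),
$$\sum_t\mathbb E_{t-1}\,\xi_t(W_j)^2\le2\kappa b_j.\tag{6}$$

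For $0<\lambda\le1/b_j$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives, with $\xi_t=\xi_t(W_j)$,
$$\mathbb E_{t-1}e^{\lambda\xi_t}\le\exp\big(\lambda\,\mathbb E_{t-1}\xi_t+\lambda^2\,\mathbb E_{t-1}\xi_t^2\big).$$
Iterating and applying (6), we obtain $\mathbb Ee^{\lambda M(W_j)}\le e^{2\kappa b_j\lambda^2}$. Summing over the possible $W_j$ and using Jensen's inequality,
$$\mathbb E\max_{W_j}M(W_j)\le N_j/\lambda+2\kappa b_j\lambda.\tag{7}$$

**Summing the links.** We have $q\tau N_j\le2^{-(J-j)D}$. Since $D\ge3$,
$$N_jb_j\le64\cdot4^{-J}\,2^{-(J-j)(D-2)}\le64\cdot4^{-J}\,2^{-(J-j)}.$$
With $\lambda=2^{-(J-j)/2}/b_j$, the right side of (7) is at most
$$2^{-(J-j)/2}\big(64\cdot4^{-J}+2\kappa\big).$$
These terms sum to $O(\rho)$. By (5) and (1), $\mathbb E\operatorname{def}(\mathcal S)=O(\rho)$. In particular, some outcome of the algorithm attains this bound. ∎

### A.4 The upper bound for $D\le2$

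Use orthonormal coordinates on $Z$. Types have norm less than $4$, and every $V\in\mathcal V$ is $4$-Lipschitz. We may assume $K\ge5$. Let $\tau=1/\lfloor K/5\rfloor$. Make each record of mass at least $\tau$ its own subset, and call the others *light*.

**The case $D=1$.** Cut $[-4,4]$ into $1/\tau$ equal intervals. Within each interval, collect the light records in order of type, closing a subset when its mass reaches $\tau$ or the interval ends. There are at most $2/\tau$ subsets in all.

Each light subset has mass below $2\tau$. Its Jensen gap is at most $8\tau$ times the increase in the slope of $V$ across it. These increases sum to at most $8$, so (1) is $O(\tau^2)=O(\rho)$.

**The case $D=2$.** If the light records have total mass below $\tau$, pool them at a cost of $O(\tau)$. Otherwise, perturb the types so that the sup-norm distances from each type to the others are positive and distinct. This changes (1) by an arbitrarily small amount.

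Around each light type, take the smallest closed axis-parallel square containing light mass at least $\tau$. It contains light mass below $2\tau$. Go through the squares in decreasing size, and keep a square if its center is not in an earlier kept square. The kept squares cover all light types.

Any point $y$ lies in at most four kept squares. Indeed, if two squares contain $y$ and their centers lie in the same closed quadrant at $y$, then the larger contains the center of the smaller. Hence at most $4/\tau$ squares are kept. Assign each light record to a kept square containing it. This gives at most $5/\tau\le K$ subsets in all.

By mollification it suffices to consider smooth $V$. Fix a square $Q$ of side $h$. By averaging, choose $(x_0,y_0)\in Q$ with
$$h\int V_{11}(x,y_0)\,dx\le\int_QV_{11},\qquad h\int V_{22}(x_0,y)\,dy\le\int_QV_{22},$$
where the single integrals run across $Q$. Then $V(\cdot,y_0)$ and $V(x_0,\cdot)$ are within $\int_QV_{11}$ and $\int_QV_{22}$ of their tangents. Also,
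$$|V(x,y)-V(x,y_0)-V(x_0,y)+V(x_0,y_0)|\le\int_Q|V_{12}|\le\tfrac12\int_Q\Delta V,$$
because the Hessian is positive semidefinite. So $V$ is within $\frac32\int_Q\Delta V$ of an affine function on $Q$, and the subset assigned to $Q$ has Jensen gap at most $3\int_Q\Delta V$.

All squares lie in $[-12,12]^2$, where $\int\Delta V=O(1)$ by the divergence theorem. The bounded overlap now shows that (1) is $O(\tau)=O(\rho)$. Both constructions run in polynomial time. ∎

### A.5 The lower bound

Let $X$ be uniform on $[0,1]^D$, with
$$\mathbb P(\Theta=\theta\mid X)=X_\theta/D\quad(1\le\theta\le D),\tag{8}$$
and the remaining probability on state $0$. Use the resulting prior. For actions $a\in[0,1]^D$, set $a_0=0$ and
$$u(a,\theta)=\tfrac13\big(1+2a_\theta-|a|^2/D\big)\in[0,1].$$
Given $X$, the best action is $a=X$, and action $a$ loses $|X-a|^2/(3D)$.

A cellwise policy uses at most $K$ actions. A ball of radius $r$ has volume at most $(2\pi er^2/D)^{D/2}$. With $r^2=D(2K)^{-2/D}/(2\pi e)$, the balls around these actions cover at most half of the cube. The loss is therefore at least $r^2/(6D)\ge\rho/410$. ∎

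## B Remaining proofs from Section 4

**Proof of Corollary 4.2.** Consider the following game. One player chooses a randomized cellwise policy $\sigma$. The other chooses an array $\phi$ with $0\le\phi(a,\theta)\le w_\theta$ for some prior $w$. The payoff is
$$\sum_\theta\mathbb E_{P_\theta}\big[\phi(\pi(X),\theta)-\phi(\sigma(X),\theta)\big].$$
Both strategy sets are compact and convex, and the payoff is bilinear. For fixed $\sigma$, its maximum is the largest total variation distance over the states. Each $\phi$ has the form $w_\theta u(a,\theta)$, so some $\sigma$ holds its payoff to at most $\operatorname{def}(\mathcal S)$. The minimax theorem finishes the proof. ∎

**Proof of Theorem 4.3.** We treat the case with an expert, since a constant $H$ gives the other case. Draw $X'$ from the law of $X$ within its $\mathcal S_0$-subset, independently of everything else given that subset. Then $\pi(X',H)$ is a randomized policy that depends only on the subset and on $H$.

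Fix $\theta$ and $h$. Let $\pi(\cdot,h)$ take action $a_l$ on the region with indicator $f_l$. Then
$$\begin{aligned}
&\mathbb E\Big[\mathbf 1\{\Theta=\theta\}\big(u(\pi(X,h),\theta)-u(\pi(X',h),\theta)\big)\Big]\\
&\qquad=\sum_{l}u(a_l,\theta)\sum_{S\in\mathcal S_0}\mathbb P(S)\operatorname{Cov}\big(f_l(X),\mathbf 1\{\Theta=\theta\}\mid S\big)\le L\alpha.
\end{aligned}$$
Average over the law of $H$ in state $\theta$, and sum over $\theta$. By conditional independence, the value of $\pi$ is at most $\mathrm{Val}(\mathcal S_0)+Lq\alpha$.

Now apply Theorem 4.1 to the empirical distribution of the pair (subset of $\mathcal S_0$, state), treating the subsets as records. Unobserved subsets are assigned arbitrarily. Let $\eta$ be the total variation distance between the empirical and true distributions. Every policy's value differs by at most $\eta$ between the two. So for all utilities and experts, $\mathrm{Val}(\mathcal S_0)-\mathrm{Val}(\mathcal S)$ is at most the empirical deficiency plus $2\eta$. By the Cauchy–Schwarz inequality, $\mathbb E[2\eta]\le\sqrt{q|\mathcal S_0|/n}$. ∎

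**Proof of Proposition 4.4.** Use the distribution (8), and let $m_S=\mathbb E[X\mid S]$. Testing the threshold $\mathbf 1\{X_\theta>m_{S,\theta}\}$ against state $\theta$ gives
$$\mathbb E\big[|X_\theta-m_{S,\theta}|\ \big|\ S\big]\le2D\alpha.$$
Hence $\mathbb E\|X-m_S\|_\infty\le2D^2\alpha$. By Markov's inequality, the cubes of side $8D^2\alpha$ around the $K$ means cover at least half of $[0,1]^D$. So $K(8D^2\alpha)^D\ge\frac12$. ∎

## C Proof of Theorem 5.1

**Upper bound.** Take $\Theta=(Y,H)$, so that $D=2k-1$. Each of the three costs is an average, over states, of the probability of some set of actions. Corollary 4.2 therefore matches all three to within $CK^{-2/D}$, using only actions that the benchmark policy uses.

**Lower bound.** Let the record be a probability vector $X=(a_h,b_h)_{h=1}^k$, with
$$\mathbb P(Y=1,H=h\mid X)=a_h,\qquad\mathbb P(Y=0,H=h\mid X)=b_h.$$
Choose a vector $x^*$ with positive entries whose ratios $t_h=a_h/(a_h+b_h)$ increase strictly in $h$. By putting most of the mass on $h=1$, arrange that $\bar t=\sum_ha_h$ lies in $(t_1,t_2)$. Define
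$$I_1=(t_1,\bar t),\qquad I_2=(\bar t,t_2),\qquad I_h=(t_{h-1},t_h)\quad(3\le h\le k).$$
Let $T$ contain two points from each interval.

For $t\in T$ and $\beta\in[0,1]$, charge $1-t$ for a false negative, $t$ for a false positive and $\beta$ for a consultation. Relative to discharging everyone, admitting the patients with feedback $h$ gains $\gamma_{h,t}=(1-t)a_h-tb_h$.

Let $X$ be uniform on a ball of radius $r$ around $x^*$ in the $D$-dimensional simplex. Take $r$ small enough that each $\gamma_{h,t}$ and each $\sum_h\gamma_{h,t}$ has constant sign on the ball. Without consulting, it is best to admit when $t\in I_1$ and to discharge otherwise. Before its charge, consulting adds the linear quantity
$$\ell_t=-\gamma_{1,t}\quad(t\in I_1),\qquad\ell_t=\sum_{l\ge h}\gamma_{l,t}\quad(t\in I_h,\ h\ge2).$$
The optimal policy consults on the halfspace $\{\ell_t>\beta\}$ and applies a fixed rule. For $k=2$, that rule follows the physician.

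The optimal gain is a linear function plus $(\ell_t-\beta)_+$. Since $0\le\ell_t\le1$ on the ball, averaging over uniform $t\in T$ and $\beta\in[0,1]$ gives a linear function plus
$$Q(x)=\frac1{2|T|}\sum_{t\in T}\ell_t(x)^2.$$
This quadratic form is positive definite. Indeed, suppose every $\ell_t$ vanishes at a vector $(a,b)$. The two points in $I_1$ force $a_1=b_1=0$. For each $h\ge2$, the two points in $I_h$ force $\sum_{l\ge h}a_l=\sum_{l\ge h}b_l=0$. So the vector is zero.

The best gain on a subset $S$ is the optimal gain at its mean $m_S$, which lies in the ball. A partition that $\varepsilon$-recovers these policies loses at most $2\varepsilon$ for every $(t,\beta)$. Averaging,
$$2\varepsilon\ge\mathbb E\,Q(X)-\mathbb E\,Q(m_S)=\mathbb E\,Q(X-m_S)\ge c_k\,\mathbb E|X-m_S|^2$$
for some $c_k>0$. The balls of radius $r(2K)^{-1/D}$ around the $K$ means contain at most half of the mass. Hence $\varepsilon=\Omega_k(K^{-2/D})$. ∎

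## D Proof of Theorem 5.2

**Upper bound.** Let $\mu$ be the equal mixture of the laws of $X$ given $Y=0$ and $Y=1$. Taking action $a$ on a set $S$ contributes $\mu(S)\,c_S(a)$ to the cost vector, where $c_S(a)\in[0,2]^3$. The third coordinate is the same for all consulting actions.

Take an $\varepsilon$-net of size $O(\varepsilon^{-2})$ in the simplex of weights $\lambda$ on the three costs. For each point of the net, choose a feasible policy whose weighted cost is within $\varepsilon$ of the infimum. For every $\lambda$, one of these policies is then within $O(\varepsilon)$ of all feasible policies. Let $\mathcal S_0$ be the common refinement of their regions. Let $\mathcal A_0$ contain their actions together with admission and discharge, so that $|\mathcal A_0|=O(L/\varepsilon^2)$.

Fix $S\in\mathcal S_0$. If $\mathcal A_0$ contains consulting actions, consider
$$t\mapsto-\min_a\big[(1-t)\,c_{S,1}(a)+t\,c_{S,2}(a)\big],$$
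where the minimum is over those actions. This function is convex and $2$-Lipschitz. Apply Lemma A.2 with $D=1$ and $\delta=\sqrt\varepsilon$, taking each subgradient from a minimizing action. We obtain $O(\varepsilon^{-1/2})$ actions that attain the minimum to within $\varepsilon$ for every $t\in[0,1]$. Add admission and discharge. For every $\lambda$, the resulting shortlist contains an action within $\varepsilon$ of the best action in $\mathcal A_0$ on $S$.

Label $S$ by its shortlist and the listed cost vectors, rounded to multiples of $\varepsilon$. Merge subsets with equal labels. There are $(L/\varepsilon)^{O(\varepsilon^{-1/2})}$ labels.

Given $\lambda$, choose on each merged subset the listed action of least rounded weighted cost. This cellwise policy is within $O(\varepsilon)$ of every feasible policy. There are finitely many such cellwise policies. By the minimax theorem, each feasible policy is therefore matched by a mixture of them to within $O(\varepsilon)$ in all three costs. Rescaling $\varepsilon$ completes the proof.

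**Lower bound.** Let $m=\lfloor(8\varepsilon)^{-1/2}\rfloor$ and $t_j=(2j-1)/(2m)$. Let $X$ be uniform on $\{-1,1\}^m$. Independently, let $H$ be uniform on $\{t_1,\dots,t_m\}$, and set
$$\mathbb P(Y=1\mid X,\,H=t_j)=t_j+\frac{X_j}{2m}.$$
The physician is calibrated, since $\mathbb E[Y\mid H]=H$.

Fix $j$. Charge $1-t_j$ for a false negative and $t_j$ for a false positive, and make consultation free. The optimal policy always consults. It admits when $H>t_j$, or when $H=t_j$ and $X_j=1$. This policy reads only the feature $X_j$.

Let $e_j$ be the least error probability in guessing $X_j$ from the subset $S$ containing $X$. The event $H=t_j$ has probability $1/m$, and on it a wrong decision costs an extra $1/(2m)$. Every cellwise policy therefore has excess cost at least $e_j/(2m^2)$. Recovery to within $\varepsilon$ forces $e_j\le2m^2\varepsilon\le\frac14$ for every $j$. The features are independent, so Fano's inequality gives
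$$\log_2K\ge I(X;S)\ge\sum_{j=1}^mI(X_j;S)\ge m\big(1-h_2(\tfrac14)\big)\ge0.18\,m,$$
where $h_2$ is the binary entropy function. ∎
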